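\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\BH}{{\sf bit$\times$hop}}
\newcommand{\dF}{d^{\mathrm F}}
\newcommand{\dC}{d^{\mathrm C}}

\begin{document}

\title{On the Limits of Memory-Assisted Source Coding of Short Markov Packets in General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory nodes that have learned the statistics of a server can reduce network traffic. The known method sends each packet, compressed by a factor $g$, to one memory, which decodes and forwards it. We ask how much more an arbitrary interactive network code could save. We answer this for Markov sources of large order with i.i.d.\ random transition distributions, and for packets that are long compared with the order but too short for contexts to repeat. Memories are fully trained, requests are served separately, and the packet length tends to infinity on a fixed graph. If routers without memory only forward, we find the minimum \BH{} cost exactly on every connected graph. It is given by a simple formula, and one memory per client suffices. If all routers may code, the cost falls by a factor of at most $8/7$, which is sharp, and we find it exactly on trees, grids and hypercubes. On Erd\H{o}s--R\'enyi graphs with $N$ nodes, logarithmic degree and randomly placed memories, the known threshold of $N^{1/g}$ memories and the known gain above it are optimal among all codes. The main tool is an inequality showing that the gain $g$ survives conditioning on any message of length linear in the packet length.
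\end{abstract}

\section{Introduction}
\label{sec:intro}
A single packet is usually too short for a universal compressor to learn its source. A router that has seen many packets from the same server can learn it. Sardari, Beirami and Fekri~\cite{SBF11} proposed to exploit this by routing a packet from the server $S$ to the client $D$ through a memory node $\mu$. The packet is shorter by a factor $g$ until it reaches $\mu$, which decodes it. This replaces the distance $d(S,D)$ by the effective distance
\begin{equation}
\label{eq:dhat}
\hat d(D)=\min_{\mu}\Big\{\frac{d(S,\mu)}{g}+d(\mu,D)\Big\},
\end{equation}
where $\mu$ ranges over the memories and $S$ itself. On an Erd\H{o}s--R\'enyi (ER) graph with $N$ nodes, they found that this scheme yields a network-wide gain once there are more than about $N^{1/g}$ random memories.

Later work treated routing, placement and power-law graphs~\cite{SBF12,BSF14}, and the limits of compression on a single link~\cite{BF19}. The network results in these papers evaluate the scheme behind~\eqref{eq:dhat}, and we know of no matching converse. A memory need not decode in order to help. It could send a part of its model, answer queries, or cooperate with other memories. The question asked in~\cite{SBF11}, how much can be saved, thus concerns all interactive codes on a network with many helpers. The cut-set bound does not settle it, since that bound treats the information in a memory as if it could be handed to the client at no extra cost.

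This paper answers the question for short packets from high-order Markov sources, under the assumptions in Sec.~\ref{sec:source}. When routers without memory only forward, the optimal cost on every connected graph is
\begin{equation}
\label{eq:main}
\min_{\mu}\Big\{\frac{\min\{d(S,\mu),\,d(S,D)\}}{g}+d(\mu,D)\Big\}.
\end{equation}
So~\eqref{eq:dhat} needs one correction, for memories that lie farther from the server than the client does, and no code improves on the result. We also find the largest possible advantage of routers that code, and show that they have no asymptotic advantage on the ER graphs of~\cite{SBF11}.

The closest exact result that we know is the rate region of Permuter and Weissman~\cite{PW} for a triangle with side information at the encoder and the relay. It concerns three nodes, one-way messages and i.i.d.\ pairs. Our converse rests on the fact that the mutual information between a model and a short packet cannot be extracted. This phenomenon goes back to G\'acs and K\"orner~\cite{GK}; see~\cite{CRZ} for recent work. Our proof of it adapts the deletion method of Janson and Ruci\'nski~\cite{JR} and is close in spirit to Unruh's presampling~\cite{Unruh}. The difficulty of telling a Markov source from a memoryless one before contexts repeat was used by Gagie~\cite{Gagie}.

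Sec.~\ref{sec:source} defines the source and proves the main entropy inequality. Sec.~\ref{sec:networks} treats general networks and Sec.~\ref{sec:er} treats ER graphs. Sec.~\ref{sec:examples} gives examples and lists what remains open.

\section{Memory-Assisted Source Coding of Short Packets}
\label{sec:source}
Fix a finite alphabet $\mc A$ and a prior $w$ on the distributions over $\mc A$. Let $\nu$ be the mean of $w$, assumed positive on every letter, and let $\nu_*=\max_a\nu(a)$. Put
\[
h_0=H(\nu),\qquad h_1=\int H(\vartheta)\,dw(\vartheta),\qquad g=\frac{h_0}{h_1}.
\]
We assume $0<h_1<h_0$. Entropies are in bits.

The \emph{model} $\theta=(\theta_s)_{s\in\mc A^k}$ has i.i.d.\ rows with law $w$. In the \emph{packet} $X=(X_1,\dots,X_n)$, the first $k$ letters are i.i.d.\ with law $\nu$ and independent of $\theta$. For $t>k$, the letter $X_t$ is drawn from $\theta_{s_t}$, where $s_t=(X_{t-k},\dots,X_{t-1})$ is its \emph{context}. All probabilities and expectations include the average over $\theta$. We let $n\to\infty$, with an order $k=k(n)$ such that
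\begin{equation}
\label{eq:regime}
k/n\to0\qquad\text{and}\qquad n^2\nu_*^{\,k}\to0.
\end{equation}
For uniform $\nu$, this says $k\ll n\ll|\mc A|^{k/2}$. Fix integers $b=b(n)\to\infty$ that grow so slowly that $b/k\to0$ and $n^2\nu_*^{k-2b}\to0$.

We will see that $H(X)\sim nh_0$ and $H(X|\theta)\sim nh_1$. Thus $g$ is the memorization gain of a fully trained memory. The next theorem says that no message of $O(n)$ bits can reduce this ratio, even if its sender knows both $X$ and $\theta$.

\begin{theorem}
\label{thm:survive}
Under~\eqref{eq:regime}, every discrete random variable $\Pi$ jointly distributed with $(X,\theta)$ satisfies
\[
H(X|\Pi)\ \ge\ g\,H(X|\Pi,\theta)-\frac{H(\Pi)}{b}-o(n),
\]
where the $o(n)$ term does not depend on $\Pi$.
\end{theorem}
\begin{IEEEproof}[Sketch of the proof]
We show that $\Pi$ can describe the model usefully only along a few packets. The parts of $X$ that overlap these packets are almost free to describe. On the other parts the model keeps its full value.
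\end{IEEEproof}

We first record the basic properties of the source. Call a packet \emph{simple} if no word of length $k-2b$ occurs twice in it, counting overlapping occurrences. Let $\mathbf 1_{\rm s}$ indicate that $X$ is simple. Let $(\tilde\theta_t,\tilde X_t)$ be i.i.d.\ pairs with $\tilde\theta_t\sim w$ and $\tilde X_t\sim\tilde\theta_t$. The contexts of a simple packet are distinct. Hence the laws of
\[
\big(X,(\theta_{s_t})_{t>k}\big)\quad\text{and}\quad\big(\tilde X,(\tilde\theta_t)_{t>k}\big)
\]
agree when restricted to simple packets. The words at two given positions of $\tilde X$ coincide with probability at most $\nu_*^{k-2b}$, since each letter of the later word must equal an earlier letter. So $X$ is simple with probability $1-o(1)$.

Divide the positions after $k$ into $m=\lfloor(n-k)/b\rfloor$ consecutive blocks $I_1,\dots,I_m$ of length $b$, with fewer than $b$ positions left over. Put
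\[
\xi_i=\sum_{t\in I_i}\log\frac1{\nu(X_t)},\qquad
\zeta_i=\sum_{t\in I_i}\log\frac1{\theta_{s_t}(X_t)}.
\]
In the i.i.d.\ model the summands are integrable, with means $h_0$ and $h_1$. The $L^1$ law of large numbers gives
\begin{equation}
\label{eq:lln}
\E\Big[\mathbf 1_{\rm s}\sum_{i=1}^m\big(|\xi_i-bh_0|+|\zeta_i-bh_1|\big)\Big]=o(n).
\end{equation}
Consequently, in probability,
\begin{equation}
\label{eq:aep}
\tfrac1n\log\tfrac1{\nu^n(X)}\to h_0,\qquad
\tfrac1n\log\tfrac1{P(X|\theta)}\to h_1.
\end{equation}
Since $P(x)=\nu^n(x)$ for simple $x$ and $\mc A$ is finite, it follows that $H(X)=nh_0+o(n)$ and $H(X|\theta)=nh_1+o(n)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:survive}]
The \emph{anchor} of block $i$ of a packet is the word of length $k-b$ that immediately precedes the block. Every context $s_t$ with $t\in I_i$ contains this anchor. Given a list $F$ of packets, call a block \emph{new} if its anchor occurs in no packet of $F$. For simple $x$, define
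\[
\Lambda_F(x)=\prod_{i\text{ new}}\ \prod_{t\in I_i}\frac{\theta_{s_t}(x_t)}{\nu(x_t)},
\]
with the contexts and anchors of $x$. For other $x$, put $\Lambda_F(x)=1$. For each value $\pi$ of $\Pi$, let
\[
Z_F(\pi,\theta)=\sum_xP(x|\pi)\Lambda_F(x).
\]
Let $F^*=F^*(\pi,\theta)$ minimize $Z_F$ among lists of fewer than $b$ packets, with ties broken in a fixed order.

\emph{Step 1: the minimum is small.} For packets $x^1,\dots,x^b$, write $F_j=(x^1,\dots,x^{j-1})$, and define
\[
Z(\pi,\theta)=\sum_{x^1,\dots,x^b}\ \prod_{j=1}^bP(x^j|\pi)\Lambda_{F_j}(x^j).
\]
Summing over $x^b$, then over $x^{b-1}$, and so on, gives $Z\ge Z_{F^*}^{\,b}$.

Each row $\theta_s$ appears at most once in $\prod_j\Lambda_{F_j}(x^j)$. Indeed, the contexts of a simple packet are distinct, and a context in a new block of $x^j$ occurs in no earlier packet. The rows are independent with mean $\nu$, so $\E Z(\pi,\theta)=1$ for each fixed $\pi$. Therefore
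\[
\E[P(\Pi)Z(\Pi,\theta)]\le\sum_\pi P(\pi)\,\E Z(\pi,\theta)=1.
\]
Jensen's inequality gives $\E\log Z(\Pi,\theta)\le H(\Pi)$, and hence
\begin{equation}
\label{eq:Zsmall}
\E\log Z_{F^*}(\Pi,\theta)\le H(\Pi)/b.
\end{equation}

From now on, \emph{new} refers to the blocks of $X$ and the list $F^*(\Pi,\theta)$. Let $u$ be the expected number of letters in new blocks, counted as zero when $X$ is not simple.

\emph{Step 2: the model helps on new blocks.} A decoder who knows $(\Pi,\theta)$ can use the distribution $P(x|\Pi)\Lambda_{F^*}(x)/Z_{F^*}$. For simple $X$ we have $\log\Lambda_{F^*}(X)=\sum_{i\text{ new}}(\xi_i-\zeta_i)$. By~\eqref{eq:lln} and~\eqref{eq:Zsmall},
\begin{equation}
\label{eq:A}
H(X|\Pi,\theta)\le H(X|\Pi)-(h_0-h_1)u+\tfrac{H(\Pi)}b+o(n).
\end{equation}

\emph{Step 3: the rest is almost free.} We claim that
\begin{equation}
\label{eq:B}
H(X|\Pi,\theta)\le h_1u+o(n).
\end{equation}
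We describe $X$ to a decoder who knows $(\Pi,\theta)$, and hence $F^*$. One bit says whether $X$ is simple. If it is not, we send it uncoded. Otherwise we send uncoded the first $k$ letters, block $m$ and the leftover letters. We also send one bit per block, saying whether it is new. All of this costs $o(n)$ bits on average. We then send blocks $i=1,\dots,m-1$ in order.

If block $i+1$ is new, we send block $i$ with the Shannon code for its law given $\theta$ and the past. This takes at most $\zeta_i+1$ bits. There are no more such blocks than new blocks, so by~\eqref{eq:lln} their expected total is at most $h_1u+o(n)$.

If block $i+1$ is not new, its anchor occurs in $F^*$. This anchor consists of the word $V_i$ of length $k-2b$ that precedes block $i$, followed by block $i$. The decoder knows $V_i$, so it suffices to point to one of the $N_i$ occurrences of $V_i$ in $F^*$. The words $V_i$ are distinct because $X$ is simple. Hence $\sum_iN_i\le bn$. By concavity, all pointers together take at most
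\[
m+m\log\Big(1+\frac{bn}{m}\Big)=O\Big(\frac{n\log b}{b}\Big)=o(n)
\]
bits. This proves~\eqref{eq:B}.

Finally, add $g-1$ times~\eqref{eq:B} to~\eqref{eq:A}. The terms in $u$ cancel, because $(g-1)h_1=h_0-h_1$.
\end{IEEEproof}

\section{Optimal Cost in General Networks}
\label{sec:networks}
Let $G=(V,E)$ be a fixed connected graph with hop distance $d$. The server $S$ holds $(X,\theta)$. Every node in a set $\mc M\subseteq V\setminus\{S\}$ of memories holds $\theta$. The other nodes hold nothing. A client $D\ne S$, which may be a memory, must recover $X$. We consider two kinds of routers.
\begin{itemize}
\item \emph{Forwarding routers.} Only the terminals $\{S,D\}\cup\mc M$ compute or copy. Any two terminals $v,v'$ are joined by a link of length $d(v,v')$.
\item \emph{Coding routers.} Every node computes. The links are the edges of $G$, each of length one.
\end{itemize}
A \emph{code} is a finite sequence of messages, each sent in a prescribed direction on a prescribed link. A message is any function of what its sender holds or has received. It is written in a binary prefix-free code, which may depend on the earlier messages on that link. The number of messages is unrestricted. At the end $D$ outputs $\hat X$, and we require $P(\hat X\ne X)\to0$ as $n\to\infty$.

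Let $R(v,v')$ be the expected number of bits sent from $v$ to $v'$, divided by $nh_0$. The \emph{cost} of a code is the sum of these rates, each multiplied by the length of its link. End-to-end compression then costs $d(S,D)$ in the limit. Let $\dF(D)$ and $\dC(D)$ be the infima of the limiting cost (the upper limit as $n\to\infty$) with forwarding and coding routers, respectively.

Shared randomness does not help. If a randomized code has error probability $\delta>0$, fix the seed that minimizes the cost plus $\delta^{-1/2}$ times the error probability. It follows that our lower bounds also cover memories that hold arbitrary training data independent of $X$ given $\theta$, even if $S$ knows all of it. Such data is a function of $\theta$ and a seed.

In what follows, $\mu$ ranges over $\mc M\cup\{S\}$.

\begin{theorem}
\label{thm:forward}
Under~\eqref{eq:regime}, for every connected graph, memory set and client,
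\[
\dF(D)=\min_{\mu}\Big\{\frac{\min\{d(S,\mu),d(S,D)\}}{g}+d(\mu,D)\Big\}.
\]
\end{theorem}

For coding routers, define
\begin{align*}
\underline T(\mu)&=\tfrac12\big(d(S,\mu)+d(\mu,D)+d(S,D)\big),\\
\overline T(\mu)&=\min_{v\in V}\big(d(S,v)+d(\mu,v)+d(D,v)\big).
\end{align*}
These are equal when $S,\mu,D$ have a \emph{median}, that is, a node on a shortest path between each two of them.

\begin{theorem}
\label{thm:coding}
Under~\eqref{eq:regime}, the following hold for every connected graph, memory set and client.
\begin{itemize}
\item[(a)] We have
\begin{align*}
\dC(D)&\ge\min_\mu\big\{\underline T(\mu)/g+(1-1/g)\,d(\mu,D)\big\},\\
\dC(D)&\le\min_\mu\big\{\overline T(\mu)/g+(1-1/g)\,d(\mu,D)\big\}.
\end{align*}
The bounds coincide if every three nodes have a median, as in trees, grids and hypercubes.
\item[(b)] We have $\dC(D)\le\dF(D)\le\Gamma(g)\,\dC(D)$, where
\[
\Gamma(g)=\frac{2g^2}{2g^2-g+1}\le\frac87.
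\]
The factor $\Gamma(g)$ is best possible, even on trees.
\end{itemize}
\end{theorem}
\begin{IEEEproof}[Sketch of the proofs]
The upper bounds come from hashing. For the lower bounds, Theorem~\ref{thm:survive} yields an inequality that involves two cuts at once. We integrate it over suitable families of cuts.
\end{IEEEproof}

We begin with the scheme, which uses random binning as in~\cite{SW}.

\begin{lemma}
\label{lem:scheme}
If a message can be delivered from $S$ to both $\mu$ and $D$ at $T$ hops per bit, then the cost $T/g+(1-1/g)\,d(\mu,D)$ is achievable.
\end{lemma}
\begin{IEEEproof}
Take independent random hash functions $f_1$ and $f_2$ with $\lceil n(h_1+2\epsilon)\rceil$ and $\lceil n(h_0-h_1)\rceil$ bits. The server delivers $f_1(X)$ to $\mu$ and $D$. Node $\mu$ looks for a match among the at most $2^{n(h_1+\epsilon)}$ packets with $P(x|\theta)\ge2^{-n(h_1+\epsilon)}$. It sends the $f_2$-value of that match to $D$. The client looks for a match of both hashes among the packets with $\nu^n(x)\ge2^{-n(h_0+\epsilon)}$.

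By~\eqref{eq:aep}, both lists contain $X$ with probability $1-o(1)$. A false match has probability at most $2\cdot2^{-n\epsilon}$. Fix good hash functions and let $\epsilon\to0$.
\end{IEEEproof}

The scheme only needs each memory to produce such a list. Sufficiently long training also achieves this, and the memories need not have seen the same data.

For the converse, take a sequence of codes with bounded cost, and pass to a subsequence on which all rates converge. For a set $U$ of nodes, let $R(U)$ be the total rate on the links entering $U$. The next lemma holds for both kinds of routers. Its entropy accounting is of the type used for interactive secret key agreement~\cite{AC}.

\begin{lemma}[Two-cut bound]
\label{lem:twocut}
Let $U$ and $U'$ be sets of nodes, neither containing $S$. Suppose that $D\in U$ and $\mc M\cap U\subseteq U'$. Then the limiting rates satisfy
\[
R(U)+(g-1)R(U')\ge1.
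\]
In particular, $R(U)\ge1/g$, by taking $U'=U$.
\end{lemma}
\begin{IEEEproof}
For a set $W\not\ni S$, let $Y_W$ list in time order the messages between $W$ and its complement. Given $\theta$, everything computed inside $W$ is a function of the earlier incoming messages. The entropy of a message, given the past of its link, is at most its expected length. The chain rule therefore gives
\begin{equation}
\label{eq:cut}
H(Y_W|\theta)\le nh_0R(W).
\end{equation}
If $D$ is a memory, it lies in both $U$ and $U'$. Then~\eqref{eq:cut} and Fano's inequality give $R(U),R(U')\ge1/g$ in the limit, which suffices. So assume that $D\notin\mc M$.

Let $A$ be the complement of $U$, let $B=\mc M\cap U$, and let $C=U\setminus B$. Put $\Pi=Y_B$. Let $Y$ list in time order all messages between different classes among $A,B,C$. For a message $Z$, write $\Pi_{<Z}$ for the part of $\Pi$ that precedes it. Define
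\[
\sigma=\sum_{Z\text{ from }C\text{ to }B}H(Z|\Pi_{<Z}).
\]
Let $\ell_{AB}$ and $\ell_{AC}$ be the expected numbers of bits sent from $A$ to $B$ and from $A$ to $C$. Their sum is $nh_0R(U)$.

Expand $H(Y)$ by the chain rule. Nodes in $C$ hold nothing, so messages leaving $C$ contribute zero. Messages from $A$ to $C$ contribute at most $\ell_{AC}$. Every other message $Z$ belongs to $\Pi$ and contributes at most $H(Z|\Pi_{<Z})$. Hence
\[
H(Y)\le\ell_{AC}+H(\Pi)-\sigma.
\]
Now expand $H(\Pi|\theta)$. Messages leaving $B$ contribute zero, so
\[
H(\Pi|\theta)\le\ell_{AB}+\sigma.
\]
Since $\Pi$ is part of $Y$, adding the two inequalities gives
\begin{equation}
\label{eq:interactive}
nh_0R(U)\ge H(Y|\Pi)+H(\Pi|\theta).
\end{equation}

The output $\hat X$ is a function of $Y$, and $H(\Pi)=O(n)$ because the cost is bounded. By Fano's inequality and Theorem~\ref{thm:survive},
\begin{align*}
H(Y|\Pi)&\ge H(X|\Pi)-o(n)\\
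&\ge g\big(H(X|\theta)-H(\Pi|\theta)\big)-o(n)\\
&=nh_0-gH(\Pi|\theta)-o(n).
\end{align*}
Finally, $B\subseteq U'$, so $\Pi$ is a function of $(Y_{U'},\theta)$. By~\eqref{eq:cut}, $H(\Pi|\theta)\le nh_0R(U')$. Substituting both bounds in~\eqref{eq:interactive} proves the lemma.
\end{IEEEproof}

Write $c=d(S,D)$ and $y(v)=d(v,D)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:forward}]
Let $\psi(v)=\min\{d(S,v),c\}$, and let $\lambda=\min_\mu\{\psi(\mu)/g+y(\mu)\}$ be the claimed value. The server can send a message to the nearer of $\mu$ and $D$, which relays it to the other. Lemma~\ref{lem:scheme} with $T=\psi(\mu)+y(\mu)$ gives $\dF(D)\le\lambda$.

For the converse, note that $y(v)\ge c-\psi(v)$, so $c/g\le\lambda\le c$. Put
\[
\delta=\lambda-\frac cg,\qquad\tau=c-\frac{g\delta}{g-1}\in[0,c].
\]
For $0\le t<c$, let $U_t$ be the set of terminals with $\psi>t$. It contains $D$ and not $S$. Lemma~\ref{lem:twocut} gives
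\begin{align*}
R(U_t)&\ge\tfrac1g&&(0\le t<\tau),\\
\tfrac1gR(U_t)+(1-\tfrac1g)R(U_t\setminus\{D\})&\ge\tfrac1g&&(\tau\le t<c),\\
\delta R(\{D\})&\ge\delta.
\end{align*}
The last two lines use $D\notin\mc M$. If $D\in\mc M$, then $\delta=0$ and $\tau=c$, so they are vacuous.

Integrate the first two lines over $t$ and add the third. The right side becomes $c/g+\delta=\lambda$. It remains to check that each link has coefficient at most its length on the left side.

A link from $v$ to $v'$, both different from $D$, has coefficient at most $(\psi(v')-\psi(v))^+\le d(v,v')$.

A link from $D$ to $v$ appears only in $R(U_t\setminus\{D\})$. Its coefficient is at most
\[
(1-1/g)(c-\tau)=\delta\le\lambda-\psi(v)/g\le y(v).
\]

A link from $v$ to $D$ has coefficient
\[
\delta+(\tau-\psi(v))^++\frac{c-\max\{\tau,\psi(v)\}}{g}.
\]
If $\psi(v)\ge\tau$, this equals $\lambda-\psi(v)/g\le y(v)$. If $\psi(v)<\tau$, it equals $c-\psi(v)\le y(v)$. Hence the limiting cost is at least $\lambda$.
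\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coding}(a)]
The upper bound is Lemma~\ref{lem:scheme} with $T=\overline T(\mu)$. For the lower bound, let $\lambda$ be the claimed value and put
\[
q(v)=\tfrac12\big(d(S,v)+y(v)-c\big)\ge0.
\]
Then $\underline T(\mu)=c+q(\mu)$. Thus $g\lambda=c+(g-1)r_0$, where
\[
r_0=\min_\mu\Big\{y(\mu)+\frac{q(\mu)}{g-1}\Big\}\in[0,c].
\]
For $0\le r<c$, let $U_r=\{v:y(v)\le r\}$. For $r<r_0$, let
\[
U'_r=\{v:q(v)\ge(g-1)(r_0-r)\}.
\]
This set contains every memory in $U_r$. It excludes $S$, since $q(S)=0$. Apply Lemma~\ref{lem:twocut} to $(U_r,U'_r)$ when $r<r_0$, and use $R(U_r)\ge1/g$ otherwise. This gives
\[
\int_0^cR(U_r)\,dr+(g-1)\int_0^{r_0}R(U'_r)\,dr\ge r_0+\frac{c-r_0}{g}=\lambda.
\]
On the left side, an edge from $v$ to $v'$ has coefficient at most
\[
(y(v)-y(v'))^++(q(v')-q(v))^+.
\]
Each term is at most one. If the first is positive, then $y(v')=y(v)-1$, and so $q(v')\le q(v)$. The coefficient is therefore at most one, and the limiting cost is at least $\lambda$.
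\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coding}(b)]
Since $\overline T(\mu)\le\psi(\mu)+y(\mu)$, we have $\dC\le\dF$. Now let $\mu$ attain the lower bound in (a). Write
\[
d(S,\mu)=p+q,\quad d(\mu,D)=q+r,\quad c=p+r,
\]
with $p,q,r\ge0$, and put $s=\min\{q,r\}$. By (a) and Theorem~\ref{thm:forward},
\begin{align*}
g\,\dC&\ge p+g(q+r),\\
g\,\dF&\le\min\{g(p+r),\ p+g(q+r)+s\}.
\end{align*}
Let $\eta=1/(2g^2-g+1)$, so that $\Gamma=1+(g-1)\eta$. Average the two terms of the minimum with weights $\eta$ and $1-\eta$:
\begin{align*}
g\,\dF&\le\Gamma p+g(q+r)+(1-\eta)s-\eta gq\\
&\le\Gamma p+g(q+r)+2\eta g(g-1)s\\
&\le\Gamma\big(p+g(q+r)\big).
\end{align*}
The function $\Gamma$ is largest at $g=2$, where it equals $8/7$.

For sharpness, take a tree with three legs of lengths $p,q,q$, ending at $S$, a single memory and $D$. By Theorem~\ref{thm:forward} and (a), the ratio $\dF/\dC$ tends to $\Gamma(g)$ as $p/q\to(g+1)/(g-1)$.
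\end{IEEEproof}

\section{Optimal Network-Wide Gain on Random Graphs}
\label{sec:er}
Following~\cite{SBF11}, let every node other than $S$ make one request, and serve the requests separately. The optimal network-wide gains are
\[
\mc G^{\rm F}=\frac{\sum_Dd(S,D)}{\sum_D\dF(D)},\qquad
\mc G^{\rm C}=\frac{\sum_Dd(S,D)}{\sum_D\dC(D)}.
\]
Here the limit $n\to\infty$ has already been taken on each graph. In this section logarithms are natural, and w.h.p.\ means with probability tending to one as $N\to\infty$.

\begin{theorem}
\label{thm:er}
Assume~\eqref{eq:regime}. Let $G$ be the ER graph $G(N,p)$ with $p=c_0\log N/N$ and fixed $c_0>1$. Choose $M=N^{\alpha+o(1)}$ memories uniformly from $V\setminus\{S\}$, independently of $G$, where $0\le\alpha\le1$. Then both $\mc G^{\rm F}$ and $\mc G^{\rm C}$ converge in probability to
\[
\max\Big\{1,\ \frac{g}{1+g(1-\alpha)}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}[Sketch of the proof]
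The value is the one found in~\cite{SBF11} for the scheme~\eqref{eq:dhat}; the new part is the converse. The bounds in Theorem~\ref{thm:coding}(a) do not match on these graphs. We instead use the sparsity of small subgraphs to split the network into three parts with little traffic between them, and then apply Lemma~\ref{lem:twocut}.
\end{IEEEproof}

Put $L=\log N/\log\log N$ and $\beta=1-\alpha$. W.h.p., $G$ is connected and has diameter $(1+o(1))L$~\cite{CL}. By a Chernoff bound, w.h.p.\ all degrees are less than some $\Delta=O(\log N)$. Note that $\Delta^L=N^{1+o(1)}$.

For nonnegative edge weights $\rho$, let $\rho[E']$ be the total weight of an edge set $E'$. Let $\rho[A,B]$ be the total weight of the edges between $A$ and $B$. The proof of the next lemma closes sets under dense extensions, an idea of Shelah and Spencer~\cite{SS}.

\begin{lemma}
\label{lem:partition}
Suppose $\beta>0$, and fix $\epsilon>0$ and $D\ne S$. W.h.p., for every $\rho$ there is a partition $(A,B,C)$ of $V$ with $S\in A$, $D\in C$ and $C\cap\mc M=\emptyset$ such that
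\[
\rho[A,B\cup C]+\beta\rho[B,C]\le(1+\epsilon)\rho[E]/L.
\]
\end{lemma}
\begin{IEEEproof}
Fix a large integer $J$. Put $r=\lfloor L/J\rfloor$, $J'=J-7$ and $\kappa_j=J/((J-j)L)$. Let $e(W)$ count the edges inside $W$.

\emph{Step 1: sparsity.} W.h.p., for $1\le j\le J-2$, every $W\supseteq\{S,D\}$ with $|W|\le N^{j/J}$ satisfies
\begin{equation}
\label{eq:sparse}
e(W)\le(1+\kappa_{j+1})(|W|-2).
\end{equation}
Indeed, w.h.p.\ $S$ and $D$ are not adjacent. For $s=|W|-2\ge1$ there are at most $(\mathrm eN/s)^s$ sets, each with at most $3s^2$ pairs. With $\kappa=\kappa_{j+1}$, the expected number of violating sets is at most
\[
\Big(\frac{\mathrm eN}{s}\Big)^s(3\mathrm esp)^{(1+\kappa)s}
=\big[3\mathrm e^2Np\,(3\mathrm esp)^{\kappa}\big]^s.
\]
Since $s\le N^{j/J}$, the bracket is at most
\[
(\log N)^{1-\frac{J-j}{J-j-1}+o(1)}=o(1).
\]
Summing over $s$ proves~\eqref{eq:sparse}.

\emph{Step 2: nested sets.} For $0\le j\le J'$, we construct nested sets $W_j$ with $|W_j|\le N^{j/J+o(1)}$ such that
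\begin{equation}
\label{eq:closed}
e(W_j\cup Q)-e(W_j)\le(1+\kappa_{j+5})|Q|
\end{equation}
for all $Q$ disjoint from $W_j$ with $|Q|\le N^{(j+2)/J}$. Let $P_j$ denote the set of nodes within distance $r$ of $W_j$.

The set $W_0=\{S,D\}$ works by~\eqref{eq:sparse}. To obtain $W_j$, start from $P_{j-1}$, which has at most $N^{j/J+o(1)}$ nodes. Keep adding sets $Q$ that violate~\eqref{eq:closed} for the current set. Suppose $s$ nodes have been added in total. If the current set has at most $N^{(j+3)/J}$ nodes, then~\eqref{eq:sparse} gives
\[
(1+\kappa_{j+5})s\le(1+\kappa_{j+4})(|P_{j-1}|+s),
\]
so $s=O(L)|P_{j-1}|$. The next addition then also respects the size limit. By induction, the process stops at a set of size $N^{j/J+o(1)}$ or less.

Let $j<J'$. Give each node of $P_j\setminus W_j$ a \emph{parent}, a neighbor closer to $W_j$. Every edge inside $P_j$ is a parent edge or lies inside $W_j$. Otherwise, that edge and the parent paths from its ends would give a set $Q$ with $|Q|\le2r$ and at least $|Q|+1$ new edges. This contradicts~\eqref{eq:closed}, because
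\begin{equation}
\label{eq:margin}
1/\kappa_{j+5}-2r\ge(J'-j)r>0.
\end{equation}
Let $E_j$ be the set of edges inside $W_{j+1}$ that are not inside $P_j$.

\emph{Step 3: a coloring.} Color $S$ red and $D$ blue. Given the colors on $W_j$, give each node of $P_j\setminus W_j$ the color of its parent. Then contract $P_j$ to one node $o$, and take a maximum-weight spanning forest of the multigraph on $W_{j+1}$ with edge set $E_j$. A node in the tree of $o$ gets the color of the node of $P_j$ at which its forest path to $o$ ends. The other nodes of $W_{j+1}$ are red. All forest edges are monochromatic. We claim that
\begin{equation}
\label{eq:bichrom}
\rho[\text{bichromatic edges of }E_j]\le\frac{\rho[E_j]}{(J'-j)r}.
\end{equation}

For $x>0$, let $E^x$ be the set of edges of $E_j$ with weight at least $x$. By maximality, the forest edges in $E^x$ span each component of $E^x$. So every bichromatic edge of $E^x$ is a non-forest edge in the component of $o$. Let $z$ be the number of non-forest edges in that component.

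Deleting $o$ splits the component into pieces. Suppose piece $i$ has $n_i$ nodes and $n_i+z_i$ edges, including its $a_i$ edges to $o$. Then $\sum_iz_i=z$ and $a_i\le z_i+1$. Discard the pieces with $z_i=0$. The others have at most $2z$ edges to $o$ in total. Let $Q$ consist of these pieces and the parent paths from their attachment points in $P_j$, excluding the nodes of $W_j$. Then
\[
Q\subseteq W_{j+1}\setminus W_j,\qquad|Q|\le|E^x|+2rz,
\]
and $Q$ adds at least $|Q|+z$ edges to $W_j$. By~\eqref{eq:closed}, $z\le\kappa_{j+5}(|E^x|+2rz)$. By~\eqref{eq:margin}, $z\le|E^x|/((J'-j)r)$. Integrating over $x$ proves~\eqref{eq:bichrom}.

\emph{Step 4: a random partition.} Define a depth $\phi$ as follows. It is $0$ on $W_0$, $jr+d(v,W_j)$ at $v\in P_j\setminus W_j$, $(j+1)r$ on $W_{j+1}\setminus P_j$, and infinite outside $W_{J'}$. Let $K=J'r$, and let $\omega$ be uniform on $[0,K)$. Put
\[
A=\{\text{red},\ \phi\le\omega\},\qquad C=\{\text{blue},\ \phi\le\beta\omega\},
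\]
and let $B$ contain all other nodes.

The set $\{\phi\le\beta K\}$ depends on neither $\rho$ nor $\mc M$. By Step 2 and the degree bound, it has at most
\[
N^{\beta K/L+o(1)}=N^{\beta(1-7/J)+o(1)}
\]
nodes. Each is a memory with probability at most $N^{-\beta+o(1)}$. So w.h.p.\ this set, and hence $C$, contains no memory.

Charge an edge $1$ if it leaves $A$, and $\beta$ if it joins $B$ and $C$. Only edges with an end of depth less than $K$ can be charged. By Step 2, these are of two types.

The first type is a parent edge, which is monochromatic and joins depths $i$ and $i+1$. If red, it is charged $1$ only when $i\le\omega<i+1$. If blue, it is charged $\beta$ only when $i\le\beta\omega<i+1$. Its expected charge is at most $1/K$.

The second type is an edge of some $E_j$ with both ends at depth $(j+1)r$. It is charged only if it is bichromatic and $\omega\ge(j+1)r$. The latter has probability at most $(J'-j)/J'$. By~\eqref{eq:bichrom}, the expected weighted charge on $E_j$ is at most $\rho[E_j]/K$.

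Hence some $\omega$ has total weighted charge at most $\rho[E]/K$. Since $K/L\to1-7/J$, taking $J$ large proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:er}]
Let $\gamma=\min\{1,1/g+\beta\}$ and fix $D$. We show that $\dF(D)/L$ and $\dC(D)/L$ tend to $\gamma$ in probability. The degree and diameter bounds already give $d(S,D)/L\to1$.

For the upper bound, a ball of radius $i$ has at least $N/\Delta^{(\mathrm{diam}-i)^+}$ nodes. So for each $\epsilon>0$, w.h.p.\ there is a memory within distance $(\beta+\epsilon)L$ of $D$. Theorem~\ref{thm:forward} gives $\dC(D)\le\dF(D)\le(\gamma+o(1))L$.

For the lower bound with $\beta=0$, use $\dC(D)\ge d(S,D)/g$ from Theorem~\ref{thm:coding}(a). For $\beta>0$, weight each edge by the sum of its two limiting rates, so that $\rho[E]$ is the limiting cost. Take the partition from Lemma~\ref{lem:partition}. Then
\begin{align*}
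(1+\epsilon)\rho[E]/L&\ge\rho[A,B\cup C]+\beta\rho[B,C]\\
&\ge(1-\beta)R(B\cup C)+\beta\big(R(B)+R(C)\big).
\end{align*}
Write $z=R(B)$. Lemma~\ref{lem:twocut}, applied to $(C,\emptyset)$, $(B\cup C,B)$ and $(B\cup C,B\cup C)$, gives
\[
R(C)\ge1,\qquad R(B\cup C)\ge\max\{1-(g-1)z,\ 1/g\}.
\]
The resulting lower bound equals $1$ at $z=0$ and $1/g+\beta$ at $z=1/g$. It is linear between these points and increasing afterwards. So it is at least $\gamma$.

Finally, w.h.p.\ all the costs and distances are at most $(1+o(1))L$. By symmetry among the clients and Markov's inequality, the limits for fixed $D$ pass to the averages over $D$. Both gains therefore tend to $1/\gamma$.
\end{IEEEproof}

\section{Examples and Open Cases}
\label{sec:examples}
For a binary alphabet with the prior $\mathrm{Beta}(1/2,1/2)$, we have $h_0=1$ and $h_1=2-\log_2\mathrm e\approx0.557$. Thus $g\approx1.79$. For $k\ll n\ll2^{k/2}$, no code gives a limiting network-wide gain on the ER graphs of Theorem~\ref{thm:er} with $N^\alpha$ random memories and $\alpha\le h_1$.

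In the line network of~\cite[Fig.~2]{SBF11}, $g=4$, the memory is three hops from the server, and one client lies on the way, two hops from the server. The effective distance of this client is $7/4$. Theorems~\ref{thm:forward} and~\ref{thm:coding} show that the optimum is $3/2$ with either kind of router. The client keeps the hash as it passes, so the memory need only return the missing bits.

For $g=2$, the tree with legs of lengths $3,1,1$ has $\dF=4$ and $\dC=7/2$. This attains the factor $8/7$.

Three cases remain open. First, our results require~\eqref{eq:regime}. They do not cover packets in which contexts repeat, such as the long packets from a first-order source simulated in~\cite{SBF11}. Second, with coding routers on an arbitrary graph, we have determined $\dC$ only up to the bounds of Theorem~\ref{thm:coding}. Third, as in~\cite{SBF11}, we do not count the traffic spent on training the memories, and we do not code jointly across requests.

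\end{document}
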